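# Ekeland's Variational Principle for Minimizers with Variable Ordering Structures: Balancedness and Optimal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimizer of a vector optimization problem with a variable ordering structure has to be optimal for all ordering cones at once. We show that the variational principle for approximate minimizers stated by Soleimani and Tammer is false, and we determine what holds in its place. Let the objective be defined on a complete metric space and have closed lower level sets, and let the cones be convex with a common interior direction. Let $n$ be the dimension of the image space, and suppose that the scalarizations given by the cones disagree by at most $\Delta<\infty$ per unit distance. Then, within distance $r$ of an $\varepsilon k^0$-minimizer, there is a strict minimizer of the problem perturbed with coefficient $\varepsilon/r+(1-1/n)\Delta$. If every competitor has to be rejected only by a fraction $\theta$ of the cones and $n<\infty$, the factor $1-1/n$ becomes the largest value below $\theta$ of an $n\times n$ zero-one matrix game. For continuous objectives, $n<\infty$ and $\theta=1/n$, no bound on the disagreement is needed. These constants are optimal in every finite dimension. The first two results are cases of a principle for coalitions of cones which, in each finite dimension, is valid exactly under a balancedness condition.

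**Keywords.** Vector optimization, Variable ordering structures, Approximate minimizers, Ekeland's variational principle, Matrix games.

**Mathematics subject classifications:** 90C29, 49J53, 52A35, 91A05.

## 1 Introduction

Ekeland's variational principle [8] replaces an approximate solution by a nearby exact solution of a slightly perturbed problem. Vector versions for a fixed ordering cone are well established; see [17, 10]. For variable ordering structures [18, 7] there are three solution concepts, and the known results depend on the concept.

For minimal solutions, the principles surveyed in [2, Section 3] assume inclusions between the ordering sets. For nondominated solutions, [1, Theorem 4.7] and [6, Theorem 3.1] describe the perturbed problem in scalarized form. Further principles for these two concepts are given in [2]. The third and strongest concept is that of a *minimizer*, which no feasible point improves with respect to any of the cones. The only principle for minimizers known to us is the main theorem of Soleimani and Tammer [16, Theorem 4.11]. It asserts that within distance $\sqrt\varepsilon$ of an $\varepsilon k^0$-minimizer there is a weak minimizer $x_\varepsilon$ of $f+\sqrt\varepsilon\,d(\cdot,x_\varepsilon)k^0$.

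The proof in [16] applies the scalar principle to each cone separately and treats the resulting points as one point. In fact the assertion fails for a linear function on a compact interval (Example 4.2). The aim of this paper is to find optimal true versions of it.

We work under the following assumptions.

**(A1)** $Y$ is a real Hausdorff topological linear space of dimension $n\in\mathbb N\cup\{\infty\}$, $k^0\in Y\setminus\{0\}$, $W$ is a nonempty set and $B,C:W\rightrightarrows Y$. For every $\omega\in W$, the set $B(\omega)$ is a closed convex cone, and
$$k^0\in\operatorname{int}B(\omega),\qquad B(\omega)\subseteq C(\omega)\ne Y,\qquad C(\omega)+C(\omega)\subseteq C(\omega).$$

**(A2)** $(\Omega,d)$ is a complete metric space, $f:\Omega\to Y$, and $\{x\in\Omega\mid f(x)\in y-C(\omega)\}$ is closed for all $y\in Y$ and $\omega\in W$.

For results concerning a fraction of the cones we add:

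**(A3)** $\mu$ is a probability measure on $W$, and $\{\omega\mid v\in B(\omega)\}$ is measurable for every $v\in Y$.

We consider the problem
$$\text{minimize } f \text{ on }\Omega\text{ with respect to all the sets } C(\omega),\ \omega\in W. \tag{VVOP}$$

The setting of [16] is $W=f(\Omega)$. The hypotheses made there imply (A1) once each $B(\omega)$ is replaced by its closed convex hull, and this replacement only strengthens our conclusions. The choice $B=C$ is allowed. Assumption (A2) is imposed in [16] only for $y\in\mathbb Rk^0$, which is insufficient even for a fixed cone (Remark 4.3).

Let $\Delta$ be the disagreement of the cones along $f$, defined in (3) below, and put $1/\infty=0$. Under (A1) and (A2) we prove the following.

- If $\Delta<\infty$, the principle for minimizers holds with radius $r$ and coefficient $\varepsilon/r+(1-1/n)\Delta$ (Corollary 4.6). Neither pointedness nor boundedness from below is assumed.
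- If $\Delta<\infty$ and (A3) holds, the coefficient $\varepsilon/r+\beta_n(\theta)\Delta$ ensures that every competitor is rejected by a fraction $\theta$ of the cones (Corollary 4.7). For finite $n$, $\beta_n(\theta)$ is the largest value below $\theta$ of an $n\times n$ zero-one matrix game.
- If $n<\infty$ and (A3) holds, the original coefficient $\varepsilon/r$ suffices for the fraction $1/n$, even when $\Delta=\infty$. Here we assume that $f$ is continuous, or that $B=C$ has pointed values and $f$ is bounded from below (Theorem 4.8).

The first two results follow from our main result, Theorem 4.5, which allows a different coefficient for each coalition of cones. For finite $n$, its balancedness hypothesis is necessary and the three results above are optimal (Corollaries 5.2 and 5.3). For cones that contain a common neighbourhood of $k^0$, the original conclusion holds for all continuous objectives exactly when the union of their interiors is convex (Theorem 5.4).

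Several ideas are borrowed. When the cones are half-spaces, the constants $1-1/n$ and $1/n$ are those of Bohnenblust's theorem [3] and of Rado's centerpoint theorem [13] in dimension $n-1$. Combining Carathéodory's theorem with intersection properties of coalitions is familiar from voting theory [11, 12]. Our balancedness condition is modelled on that of Bondareva and Shapley [14]. The iteration in Lemma 4.4 adapts the standard one of [5].

Section 2 fixes the notation and Section 3 studies the scalarization functionals. The variational principles are proved in Section 4 and their optimality in Section 5. Section 6 derives necessary conditions.

## 2 Preliminaries

Throughout, $\varepsilon>0$ and $r>0$; the choice in [16] is $r=\sqrt\varepsilon$. For $\lambda\ge0$ and $u\in\Omega$ we put
$$f_{\lambda,u}(x):=f(x)+\lambda d(x,u)k^0 .$$
We write $\operatorname{cone}S$ for the set of finite nonnegative combinations of elements of $S\subseteq Y$. By Carathéodory's theorem, at most $n$ terms are needed when $n<\infty$.

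Under (A1) we use the functional of Gerth and Weidner [9], in the form introduced for variable cones by Chen and Yang [4]:
$$\xi(z,\omega):=\inf\{t\in\mathbb R\mid z\in tk^0-B(\omega)\}.$$

**Theorem 2.1** ([10, Section 2.3]). *Let (A1) hold. For every $\omega\in W$, the functional $\xi(\cdot,\omega)$ is finite, continuous and sublinear. For all $z\in Y$ and $t\in\mathbb R$,*
$$\xi(z+tk^0,\omega)=\xi(z,\omega)+t, \tag{1}$$
$$\xi(z,\omega)\le0\iff z\in-B(\omega),\qquad \xi(z,\omega)<0\iff z\in-\operatorname{int}B(\omega). \tag{2}$$

Under (A3), each $\xi(z,\cdot)$ is therefore measurable. Assumption (A1) also gives $C(\omega)+\operatorname{int}B(\omega)\subseteq\operatorname{int}C(\omega)$ and $0\notin\operatorname{int}C(\omega)$.

The value of a real matrix $A$ is
$$\operatorname{val}A:=\max_a\min_j\,(a^TA)_j=\min_b\max_i\,(Ab)_i,$$
where $a$ and $b$ range over probability vectors. Repeating a row or a column does not change the value. We need the following consequence of the theorem of Shapley and Snow.

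**Theorem 2.2** ([15]). *Every real matrix has a square submatrix with the same value.*

## 3 Properties of the Scalarization Functionals and of Coalitions

We first measure how much the cones disagree on differences of function values.

**Definition 3.1.** The *disagreement* of $B$ along $f$ is
$$\Delta:=\sup\left\{\frac{\xi(f(x)-f(u),\omega)-\xi(f(x)-f(u),\omega')}{d(x,u)}\ \middle|\ x\ne u,\ \omega,\omega'\in W\right\}\in[0,\infty], \tag{3}$$
with $\sup\emptyset:=0$.

**Remark 3.2.** If $B$ is constant, then $\Delta=0$ for every $f$. More generally, $\Delta$ is small when $f$ is Lipschitz and the cones are close to each other.

To see this, let $Y$ be normed and let $f$ be $L$-Lipschitz. Suppose that every $B(\omega)$ contains the closed ball of radius $\rho>0$ about $k^0$, and that $\operatorname{dist}(v,B(\omega'))\le h\|v\|$ for all $v\in B(\omega)$ and all $\omega,\omega'$. Then each $\xi(\cdot,\omega)$ is $1/\rho$-Lipschitz. For $v:=\xi(z,\omega)k^0-z\in B(\omega)$ we obtain
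$$\xi(z,\omega')-\xi(z,\omega)=\xi(-v,\omega')\le h\|v\|/\rho .$$
Hence $\Delta\le hL(1+\|k^0\|/\rho)/\rho$.

A *coalition* is a nonempty set $G\subseteq W$. We put $B(G):=\bigcap_{\omega\in G}B(\omega)$.

**Definition 3.3.** A *tariff* is a function $\pi:\mathcal G\to[0,\infty)$ on a nonempty family $\mathcal G$ of coalitions. It is *$n$-balanced* if, for every positive integer $m\le n$, all $G_1,\dots,G_m\in\mathcal G$ and all $a_1,\dots,a_m\ge0$, there is $\omega\in W$ with
$$\sum_{i:\ \omega\notin G_i}a_i\ \le\ \sum_{i=1}^m a_i\pi(G_i). \tag{4}$$

This condition involves neither $f$ nor the cones. For $0<\theta\le1$ and $n<\infty$ we define
$$\beta_n(\theta):=\max\{\operatorname{val}A\mid A\in\{0,1\}^{n\times n},\ \operatorname{val}A<\theta\},$$
and we put $\beta_\infty(\theta):=\theta$.

**Lemma 3.4.** *Let $0<\theta\le1$.*

1. *For $n<\infty$ we have $\theta-1/n\le\beta_n(\theta)<\theta$ and $\beta_n(1)=1-1/n$. Moreover, $\beta_n(\theta)=0$ if and only if $\theta\le1/n$.*
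2. *The constant tariff $1-1/n$ on the singletons of $W$ is $n$-balanced.*
3. *If $\mu$ is a probability measure on $W$, the constant tariff $\beta_n(\theta)$ on the measurable sets $G$ with $\mu(G)>1-\theta$ is $n$-balanced.*

*Proof.* 1. A circulant zero-one matrix with $j$ ones in each row has value $j/n$, for $0\le j\le n$. If $\operatorname{val}A>0$, then every column contains a one, so $\operatorname{val}A\ge1/n$. If $\operatorname{val}A<1$, then every row contains a zero, so $\operatorname{val}A\le1-1/n$. These facts give all the assertions.

2. For $G_i=\{\omega_i\}$, take $\omega=\omega_j$ with $a_j$ maximal. The left side of (4) is at most $(1-1/m)\sum_ia_i\le(1-1/n)\sum_ia_i$.

3. Let $A$ be the matrix with $m$ rows whose columns are the distinct vectors $(\mathbf 1_{W\setminus G_i}(\omega))_{i\le m}$, $\omega\in W$. The measure $\mu$ induces a probability vector on the columns, which shows that
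$$\operatorname{val}A\le\max_i\mu(W\setminus G_i)<\theta .$$
If $n<\infty$, Theorem 2.2 and repetition of rows and columns give an $n\times n$ zero-one matrix with the same value. Thus $\operatorname{val}A\le\beta_n(\theta)$ for finite and for infinite $n$. By the definition of the value, some column $j$ satisfies $(a^TA)_j\le\operatorname{val}A\cdot\sum_ia_i$. This gives (4). □

The numbers $\beta_n(\theta)$ need not be fractions with denominator at most $n$. The matrix with rows $(1,1,1,0)$, $(1,0,0,1)$, $(0,1,0,1)$, $(0,0,1,1)$ has value $3/5$, as $a=\frac15(2,1,1,1)$ and $b=\frac15(1,1,1,2)$ show. So $\beta_4(\theta)=3/5$ for $\theta$ slightly above $3/5$.

Improvements accepted by different coalitions need not add up to an improvement for any cone. The next lemma shows that they do once a balanced tariff has been paid.

**Lemma 3.5.** *Let (A1) hold, let $\Delta<\infty$, and let $\pi:\mathcal G\to[0,\infty)$ be $n$-balanced. Let $S$ be the set of all vectors $v=f(u)-f(x)-tk^0$, with $u,x\in\Omega$ and $t\in\mathbb R$, such that*
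$$v-\pi(G)\Delta\,d(u,x)k^0\in B(G)\quad\text{for some }G\in\mathcal G .$$
*Then $k^0\in\operatorname{cone}S\subseteq\bigcup_{\omega\in W}B(\omega)$.*

*Proof.* Taking $u=x$ and $t=-1$ gives $k^0\in S$. Let $v=\sum_{i=1}^mc_iv_i$ with $c_i\ge0$, $v_i\in S$ and $m\le n$. Let $u_i,x_i,G_i$ be data belonging to $v_i$, and put $d_i:=d(u_i,x_i)$. By (1) and (2),
$$\xi(-v_i,\omega)\le-\pi(G_i)\Delta d_i\qquad(\omega\in G_i).$$
Since $G_i\ne\emptyset$, (1) and (3) give
$$\xi(-v_i,\omega)\le\Delta d_i-\pi(G_i)\Delta d_i\qquad(\omega\in W).$$
Put $a_i:=c_id_i$. Sublinearity yields, for every $\omega\in W$,
$$\xi(-v,\omega)\le\Delta\Big(\sum_{i:\ \omega\notin G_i}a_i-\sum_{i=1}^ma_i\pi(G_i)\Big).$$
By (4), the right side is nonpositive for some $\omega$. Then $v\in B(\omega)$. □

## 4 Variational Principles for $\varepsilon k^0$-Minimizers of (VVOP)

We begin with the solution concepts. The first is that of [16, Definition 4.1].

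**Definition 4.1.** Let $g:\Omega\to Y$ and $u\in\Omega$.

1. The point $u$ is an *$\varepsilon k^0$-minimizer* of $g$ with respect to $C$ if
$$g(x)+\varepsilon k^0\notin g(u)-(C(\omega)\setminus\{0\})\qquad\text{for all }x\in\Omega,\ \omega\in W.$$
It is a *weak $\varepsilon k^0$-minimizer* if this holds with $\operatorname{int}C(\omega)$ in place of $C(\omega)\setminus\{0\}$. With $0$ in place of $\varepsilon$, we speak of a *weak minimizer*.
2. The point $u$ is a *strict minimizer* of $g$ with respect to $C$ if $g(x)\notin g(u)-C(\omega)$ for all $x\ne u$ and $\omega\in W$.
3. The same notions are defined with respect to $B$. Under (A3), we add the words *of level $\theta$* to a notion with respect to $B$ if, for each $x$ in question, the defining condition holds on a set of indices $\omega$ of measure at least $\theta$.

Every $\varepsilon k^0$-minimizer is a weak $\varepsilon k^0$-minimizer, and every strict minimizer is a weak minimizer. As in the proofs in [16], the family of cones is not changed when $f$ is perturbed.

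**Example 4.2.** Let $Y=\mathbb R^2$, $k^0=(0,1)$, $\Omega=[0,\sqrt\varepsilon/4]$, $f(x)=(4\sqrt\varepsilon\,x,0)$ and $W=f(\Omega)$. Consider the pointed closed convex cones
$$C^\pm:=\{y\mid y_2+\min(\pm y_1/2,\pm y_1)\ge0\},\qquad B^\pm:=\{y\mid y_2+\min(\pm y_1/3,\pm2y_1)\ge0\}.$$
They satisfy $k^0\in\operatorname{int}B^\pm$ and $B^\pm\setminus\{0\}\subseteq\operatorname{int}C^\pm$. Put $(C(y),B(y)):=(C^+,B^+)$ if $y_1\le0$, and $(C(y),B(y)):=(C^-,B^-)$ otherwise.

All the assumptions of [16, Theorem 4.11] hold. Every point is an $\varepsilon k^0$-minimizer, because $(s,-\varepsilon)\notin C^\pm$ for $|s|\le\varepsilon$. However, for every $x>0$,
$$f(x)-f(0)-\sqrt\varepsilon\,x\,k^0=\sqrt\varepsilon\,x\,(4,-1)\in\operatorname{int}B(f(0)),$$
$$f(0)-f(x)-\sqrt\varepsilon\,x\,k^0=\sqrt\varepsilon\,x\,(-4,-1)\in\operatorname{int}B(f(x)).$$
So no $u\in\Omega$ is a weak minimizer of $f_{\sqrt\varepsilon,u}$, and [16, Theorem 4.11] fails.

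In both relations the cone is the one attached to the improving point. Hence the example also disproves [16, Theorem 5.6] on nondominated solutions. The cones depend only on $y_1$, so it does not matter whether they are evaluated at the original or at the perturbed values.

**Remark 4.3.** It is not enough to require (A2) for $y\in\mathbb Rk^0$. Take $B=C\equiv\mathbb R^2_+$, $k^0=(1,1)$, $\varepsilon=1$, $\Omega=[0,2]$ and $f(x)=(10-4x,g(x))$. Here $g(p/q)=1/(2q)$ at reduced fractions and $g=1/2$ elsewhere.

The sets $\{x\mid f(x)\in tk^0-\mathbb R^2_+\}=\{x\mid10-4x\le t\}$ are closed, $f$ is bounded, and $0$ is an $\varepsilon k^0$-minimizer. But for each $u<2$, every rational $x>u$ close enough to $u$ satisfies $f_{1,u}(x)\in f(u)-\operatorname{int}\mathbb R^2_+$.

The following lemma contains the iteration used for all our principles. Given a convex cone $K_0\subseteq Y$, we put
$$I:=\bigcap_{\omega\in W}C(\omega),\qquad K:=\{v\in Y\mid v+\delta k^0\in K_0+I\text{ for all }\delta>0\}.$$

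**Lemma 4.4.** *Let (A1) and (A2) hold, and let $\bar x$ be a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$. Let $K_0$ be a convex cone with $k^0\in K_0\subseteq\bigcup_\omega B(\omega)$. Assume one of the following conditions.*

(a) *$\Delta<\infty$.*

(b) *If $x_m\to x$ in $\Omega$ and $f(\bar x)-f(x_m)\in K$ for all $m$, then for each $\delta>0$ we have $f(x_m)-f(x)+\delta k^0\in K$ for infinitely many $m$.*

*Then there is $x_\varepsilon\in\Omega$ with $d(\bar x,x_\varepsilon)\le r$ such that*
$$f(x_\varepsilon)-f(x)-tk^0\notin K_0\qquad(x\in\Omega,\ t>\varepsilon), \tag{5}$$
$$f(x_\varepsilon)-f(x)-\tfrac\varepsilon r\,d(x,x_\varepsilon)k^0\notin K_0\qquad(x\ne x_\varepsilon). \tag{6}$$

*Proof.* Put $\sigma:=\varepsilon/r$. The sets $I$ and $K$ are closed under addition and contain $[0,\infty)k^0$, and $K_0+I\subseteq K$. If $v+\delta k^0\in K$ for all $\delta>0$, then $v\in K$. We also have
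$$f(\bar x)-f(x)-tk^0\in K\ \Longrightarrow\ t\le\varepsilon. \tag{7}$$
Indeed, let $t=\varepsilon+2\delta$ with $\delta>0$. Then $f(\bar x)-f(x)-(\varepsilon+\delta)k^0\in B(\omega)+I\subseteq C(\omega)$ for some $\omega$. Adding $\delta k^0$ gives $f(\bar x)-f(x)-\varepsilon k^0\in\operatorname{int}C(\omega)$, which contradicts the choice of $\bar x$.

For $h\ge0$, write $u\xrightarrow{h}x$ if
$$d(u,x)\le h,\qquad f(u)-f(x)-\sigma hk^0\in K,$$
and, in case (a), also $f(u)-f(x)+\Delta hk^0\in I$. We have $u\xrightarrow{0}u$, and the labels add when arrows are composed. By (7), $\bar x\xrightarrow{h}x$ implies $h\le r$.

Start with $x_0:=\bar x$. Given $x_m$, put
$$\rho_m:=\sup\{h\mid x_m\xrightarrow{h}x\text{ for some }x\in\Omega\}\le r,$$
and choose $x_m\xrightarrow{h_m}x_{m+1}$ with $h_m\ge\rho_m/2$. Then $\sum_mh_m\le r$. Hence $\rho_m\to0$, and $(x_m)$ converges to some $x_\varepsilon$. With $H_j:=\sum_{m\ge j}h_m$, we have $d(x_j,x_\varepsilon)\le H_j$ and
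$$x_j\xrightarrow{H_j-H_m}x_m\qquad(m\ge j). \tag{8}$$

We claim that $x_j\xrightarrow{H_j}x_\varepsilon$ for every $j$. In case (a), (8) gives $f(x_j)-f(x_m)+\Delta H_jk^0\in I$ for all $m\ge j$. Applying (A2) to each $\omega$, we obtain
$$f(x_j)-f(x_\varepsilon)+\Delta H_jk^0\in I\qquad\text{for all }j.$$
Since $H_j\to0$, in both cases (a) and (b) the following holds: for each $\delta>0$ there are infinitely many $m$ with
$$f(x_m)-f(x_\varepsilon)+\delta k^0\in K.$$
Fix $j$, and choose such an $m\ge j$ with $\sigma H_m\le\delta$. Together with (8) this gives
$$f(x_j)-f(x_\varepsilon)-\sigma H_jk^0+2\delta k^0\in K.$$
As $\delta$ was arbitrary, the claim follows.

For $j=0$ the claim gives $d(\bar x,x_\varepsilon)\le r$ and $f(\bar x)-f(x_\varepsilon)\in K$. Thus (5) follows from (7).

Finally, suppose that $f(x_\varepsilon)-f(x)-\sigma hk^0\in K_0$ with $h=d(x,x_\varepsilon)$. Then $\xi(f(x)-f(x_\varepsilon),\omega)\le0$ for some $\omega$. In case (a), (3) yields $\xi(f(x)-f(x_\varepsilon),\omega')\le\Delta h$ for every $\omega'$, so $f(x_\varepsilon)-f(x)+\Delta hk^0\in I$. In both cases $x_\varepsilon\xrightarrow{h}x$. By the claim, $H_j+h\le\rho_j$ for all $j$. Hence $h=0$, which proves (6). □

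We can now prove the main theorem.

**Theorem 4.5.** *Let (A1) and (A2) hold, let $\Delta<\infty$, and let $\pi:\mathcal G\to[0,\infty)$ be an $n$-balanced tariff. Let $\bar x$ be a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$. Then there is $x_\varepsilon\in\Omega$ such that, simultaneously for all $G\in\mathcal G$,*

1. *$f(x)+\big(t+\pi(G)\Delta\,d(x,x_\varepsilon)\big)k^0\notin f(x_\varepsilon)-B(G)$ for all $x\in\Omega$ and $t>\varepsilon$;*
2. *$d(\bar x,x_\varepsilon)\le r$;*
3. *$f(x)+\big(\varepsilon/r+\pi(G)\Delta\big)d(x,x_\varepsilon)k^0\notin f(x_\varepsilon)-B(G)$ for all $x\ne x_\varepsilon$.*

*Proof.* Let $S$ be as in Lemma 3.5, and apply Lemma 4.4(a) to $K_0:=\operatorname{cone}S$. This gives $x_\varepsilon$ and assertion 2. For any $t\in\mathbb R$ and $G\in\mathcal G$, the relation
$$f(x)+\big(t+\pi(G)\Delta\,d(x,x_\varepsilon)\big)k^0\in f(x_\varepsilon)-B(G)$$
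implies $f(x_\varepsilon)-f(x)-tk^0\in S\subseteq K_0$. For $t>\varepsilon$ this contradicts (5). For $x\ne x_\varepsilon$ and $t=(\varepsilon/r)d(x,x_\varepsilon)$ it contradicts (6). □

Coalitions with one member give the corrected form of [16, Theorem 4.11].

**Corollary 4.6.** *Let (A1) and (A2) hold, let $\Delta<\infty$, and put $\kappa:=(1-1/n)\Delta$. If $\bar x$ is a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$, then there is $x_\varepsilon\in\Omega$ such that*

1. *$x_\varepsilon$ is a weak $\varepsilon k^0$-minimizer of $f_{\kappa,x_\varepsilon}$ with respect to $B$;*
2. *$d(\bar x,x_\varepsilon)\le r$;*
3. *$x_\varepsilon$ is a strict minimizer of $f_{\varepsilon/r+\kappa,\,x_\varepsilon}$ with respect to $B$.*

*Proof.* Apply Theorem 4.5 to the tariff of Lemma 3.4(2). For assertion 1, note that $f_{\kappa,x_\varepsilon}(x)+\varepsilon k^0\in f(x_\varepsilon)-\operatorname{int}B(\omega)$ would remain true with some $t>\varepsilon$ in place of $\varepsilon$. □

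For $\Delta=0$ and $r=\sqrt\varepsilon$, we recover the three assertions of [16, Theorem 4.11], with a strict minimizer in the third. In particular, the corollary contains the principle for a fixed solid cone.

**Corollary 4.7.** *Let (A1)–(A3) hold, let $\Delta<\infty$ and $0<\theta\le1$, and put $\kappa:=\beta_n(\theta)\Delta$. If $\bar x$ is a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$, then there is $x_\varepsilon\in\Omega$ such that*

1. *$x_\varepsilon$ is a weak $\varepsilon k^0$-minimizer of level $\theta$ of $f_{\kappa,x_\varepsilon}$;*
2. *$d(\bar x,x_\varepsilon)\le r$;*
3. *$x_\varepsilon$ is a strict minimizer of level $\theta$ of $f_{\varepsilon/r+\kappa,\,x_\varepsilon}$.*

*Proof.* Apply Theorem 4.5 to the tariff of Lemma 3.4(3). For $x\ne x_\varepsilon$, the measurable set $\{\omega\mid f_{\varepsilon/r+\kappa,x_\varepsilon}(x)\in f(x_\varepsilon)-B(\omega)\}$ cannot belong to $\mathcal G$. So its complement has measure at least $\theta$, which is assertion 3.

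Now fix $x\in\Omega$ and put $z:=f_{\kappa,x_\varepsilon}(x)-f(x_\varepsilon)$. In the same way, $\{\omega\mid\xi(z,\omega)>-t\}$ has measure at least $\theta$ for each $t>\varepsilon$. As $t\downarrow\varepsilon$, these sets decrease to $\{\omega\mid\xi(z,\omega)\ge-\varepsilon\}$. By (1) and (2), this proves assertion 1. □

Since $\beta_n(1/n)=0$, one may expect the restriction $\Delta<\infty$ to be unnecessary at level $1/n$. The next theorem confirms this under either of two hypotheses. The second consists of the pointedness and boundedness assumptions of [16], in the case of cones.

**Theorem 4.8.** *Let (A1)–(A3) hold with $n<\infty$, and let $\bar x$ be a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$. Assume that*

(i) *$f$ is continuous, or*

(ii) *for every $\omega\in W$, the cone $C(\omega)=B(\omega)$ is pointed and $f(\Omega)\subseteq y_\omega+C(\omega)$ for some $y_\omega\in Y$.*

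*Then there is $x_\varepsilon\in\Omega$ such that*

1. *$x_\varepsilon$ is a weak $\varepsilon k^0$-minimizer of level $1/n$ of $f$;*
2. *$d(\bar x,x_\varepsilon)\le r$;*
3. *$x_\varepsilon$ is a strict minimizer of level $1/n$ of $f_{\varepsilon/r,\,x_\varepsilon}$.*

*Proof.* Put
$$N(v):=\{\omega\mid v\notin B(\omega)\},\qquad S:=\{v\mid\mu(N(v))<1/n\},\qquad K_0:=\operatorname{cone}S.$$
No $n$ sets of measure less than $1/n$ cover $W$. By Carathéodory's theorem, $k^0\in K_0\subseteq\bigcup_\omega B(\omega)$.

If $z_m\to0$ and $\delta>0$, then each $\omega$ lies outside $N(z_m+\delta k^0)$ for large $m$. By dominated convergence,
$$z_m+\delta k^0\in S\quad\text{for all large }m. \tag{9}$$

We verify condition (b) of Lemma 4.4. Let $x_m\to x$ and $f(\bar x)-f(x_m)\in K$. Under (i), condition (b) follows from (9) with $z_m=f(x_m)-f(x)$.

Assume (ii). Then $I\subseteq S$, so $f(\bar x)-f(x_m)+k^0\in K_0$. Fix a norm on $Y$. We show that $(f(x_m))$ is bounded. Otherwise, along a subsequence, $\|f(x_m)\|\to\infty$ and $f(x_m)/\|f(x_m)\|\to e\ne0$. By (ii), $e\in B(\omega)$ for every $\omega$, and pointedness gives $\xi(e,\omega)>0$. Choose $\delta>0$ such that
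$$N_0:=\{\omega\mid\xi(e,\omega)\le2\delta\}$$
has measure less than $1/n$. The vectors $w_m:=(f(\bar x)-f(x_m)+k^0)/\|f(x_m)\|\in K_0$ tend to $-e$. By (9), for large $m$,
$$\delta k^0-e=w_m+(-e-w_m+\delta k^0)\in K_0 .$$
Hence $-\delta k^0$ belongs to $\operatorname{cone}(S\cup\{e-2\delta k^0\})$. Write
$$-\delta k^0=c\,(e-2\delta k^0)+\sum_ic_iv_i,\qquad c\ge0,\ c_i>0,\ v_i\in S,$$
with at most $n$ nonzero coefficients in total. We can choose $\omega$ outside all the sets $N(v_i)$ and, if $c>0$, also outside $N_0$. Then
$$0\ge\xi\Big(-\sum_ic_iv_i,\omega\Big)=\delta+c\big(\xi(e,\omega)-2\delta\big)\ge\delta,$$
a contradiction.

So a subsequence of $(f(x_m))$ converges to some $y$. Let $\delta>0$. For each $\omega$, we have $f(x_m)\in y+\delta k^0-C(\omega)$ eventually along this subsequence. By (A2), $y+\delta k^0-f(x)\in I$. By (9), $f(x_m)-y+\delta k^0\in K_0$ eventually along the subsequence. Adding these two relations proves (b).

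Lemma 4.4 now gives $x_\varepsilon$ and assertion 2. The vectors in (5) and (6) do not belong to $S$. Thus (6) gives assertion 3. Letting $t\downarrow\varepsilon$ in (5), as in the proof of Corollary 4.7, gives assertion 1. □

All these principles start from an approximate minimizer. We do not claim a corrected version of [16, Theorem 5.6] for a starting point that is only approximately nondominated.

## 5 Optimality of the Variational Principles

The lower bounds come from one construction, in which the coalitions take turns in improving the objective.

**Lemma 5.1.** *Let $n<\infty$, let $G_1,\dots,G_n$ be nonempty subsets of a set $W$, and let $a$ be a probability vector with*
$$\beta:=\min_{\omega\in W}\sum_{i:\ \omega\notin G_i}a_i>0 .$$
*Let $D>0$ and $\lambda_1,\dots,\lambda_n\ge0$ satisfy $\bar\lambda:=\sum_ia_i\lambda_i<\varepsilon/r+\beta D$. Then there is a problem satisfying (A1) and (A2), with $Y=\mathbb R^n$, which has the following properties.*

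1. *$\Omega$ is a closed interval containing $[0,r]$, and $f$ is bounded, Lipschitz and nonconstant.*
2. *$B$ and $C$ take finitely many values. These are pointed polyhedral cones, and $B(\omega)\setminus\{0\}\subseteq\operatorname{int}C(\omega)$.*
3. *$\Delta\le D$, and $0$ is an $\varepsilon k^0$-minimizer of $f$ with respect to $C$.*
4. *For every $u\in\Omega$ with $|u|\le r$, there are $x\in\Omega\setminus\{u\}$ and $i$ such that $f_{\lambda_i,u}(x)\in f(u)-\operatorname{int}B(\omega)$ for all $\omega\in G_i$.*

*If $\bar\lambda<\beta D$, one can take $\Omega=\mathbb R$, and assertion 4 holds for all $u\in\mathbb R$.*

*Proof.* Let $e_1,\dots,e_n$ be the unit vectors and put $k^0:=a$. Let $q(y)$ be the distance from $y$ to $\mathbb Rk^0$ in the maximum norm. Define
$$\ell_\omega(y):=\sum_{i:\ \omega\notin G_i}y_i\Big/\sum_{i:\ \omega\notin G_i}a_i .$$
There are finitely many such functionals, and
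$$\ell_\omega(k^0)=1,\qquad0\le\ell_\omega(e_i)\le1/\beta,\qquad\ell_\omega(e_i)=0\quad(\omega\in G_i).$$

Choose $\alpha>0$ such that $\gamma:=\bar\lambda+\alpha-\beta D\in[0,\varepsilon/r)$, taking $\gamma=0$ if $\bar\lambda<\beta D$. Choose $\eta>0$ with $2\eta\beta D<\alpha$, and put
$$C(\omega):=\{y\mid\ell_\omega(y)\ge\eta q(y)\},\qquad B(\omega):=\{y\mid\ell_\omega(y)\ge2\eta q(y)\}.$$
The polyhedral seminorm $q$ vanishes exactly on $\mathbb Rk^0$, and $\ell_\omega(k^0)=1$. This gives (A1) and assertion 2. Moreover,
$$\xi(z,\omega)=\ell_\omega(z)+2\eta q(z).$$

If $\gamma=0$, take $\Omega:=\mathbb R$. Otherwise take $\Omega:=[0,R]$ with $R>r$ and $\gamma R<\varepsilon$. For $\tau>0$, divide each interval $[m\tau,(m+1)\tau)$, $m\in\mathbb Z$, into consecutive pieces of lengths $a_1\tau,\dots,a_n\tau$, closed on the left and open on the right. Let $f$ be the continuous piecewise affine function with $f(0)=0$ and
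$$f'=\beta De_i-(\lambda_i+\alpha)k^0\quad\text{on each piece with index }i.$$

The increment of $f$ over one period is $-\gamma\tau k^0$. Hence $f(t)+\gamma tk^0$ is $\tau$-periodic, and it tends to $0$ uniformly as $\tau\to0$. For small $\tau$ we therefore have $\ell_\omega(f(t))>-\varepsilon$ for all $t\in\Omega$ and $\omega\in W$. Thus $f(0)-f(t)-\varepsilon k^0\notin C(\omega)$, and $0$ is an $\varepsilon k^0$-minimizer. Also $|(\ell_\omega-\ell_{\omega'})(f')|\le D$ on every piece, so $\Delta\le D$. This proves assertion 3.

Let $u\in\Omega$, with $u<R$ if $\Omega=[0,R]$, and suppose that $u$ lies in a piece with index $i$. Take $x=u+h\in\Omega$ in the same piece, with $h>0$. For $\omega\in G_i$,
$$\xi\big(f_{\lambda_i,u}(x)-f(u),\omega\big)=h\,\xi(\beta De_i-\alpha k^0,\omega)\le h(2\eta\beta D-\alpha)<0 .$$
This proves assertion 4 and the last statement. It also shows that $f$ is nonconstant. The rest of assertion 1, and (A2), are clear from the construction. □

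**Corollary 5.2.** *Let $n<\infty$, and let $\pi$ be a tariff on a family of coalitions in $W$. Theorem 4.5 holds for $\pi$ and all problems with index set $W$ and $\dim Y=n$ if and only if $\pi$ is $n$-balanced.*

*If $\pi$ is not $n$-balanced, then for any $\varepsilon,r>0$ there is a problem satisfying the other hypotheses of that theorem in which no point of $\Omega$ satisfies assertion 3 for all $G\in\mathcal G$.*

*Proof.* Sufficiency is Theorem 4.5. Suppose that (4) fails for some coalitions and weights. After adding zero weights and normalizing, we have data as in Lemma 5.1 with $\beta>\sum_ia_i\pi(G_i)$. Put $\lambda_i:=\varepsilon/r+\pi(G_i)D$. For large $D$ we get $\bar\lambda<\beta D$. Since $\Delta\le D$, the last statement of Lemma 5.1 shows that assertion 3 fails at every point. □

**Corollary 5.3.** *Let $2\le n<\infty$ and $D>0$. Each of the following statements holds for a suitable problem with $Y=\mathbb R^n$, $W=f(\Omega)$ and $\Delta\le D$. This problem satisfies (A1)–(A3) and all the assumptions of [16, Theorem 4.11], $f$ is Lipschitz, and $\bar x$ is an $\varepsilon k^0$-minimizer with respect to $C$.*

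1. *If $0\le\lambda<\varepsilon/r+(1-1/n)D$, no $u$ with $d(u,\bar x)\le r$ is a weak minimizer of $f_{\lambda,u}$ with respect to $B$.*
2. *If $1/n<\theta\le1$ and $0\le\lambda<\varepsilon/r+\beta_n(\theta)D$, no $u$ with $d(u,\bar x)\le r$ is a weak minimizer of level $\theta$ of $f_{\lambda,u}$.*

*If $\lambda<(1-1/n)D$ in the first case, or $\lambda<\beta_n(\theta)D$ in the second, the restriction $d(u,\bar x)\le r$ can be omitted.*

*Proof.* Apply Lemma 5.1 with $W=\{1,\dots,n\}$ and $\lambda_i=\lambda$ for all $i$. For assertion 1, take $G_i=\{i\}$, $a_i=1/n$ and any $\mu$. Then $\beta=1-1/n$.

For assertion 2, take $A\in\{0,1\}^{n\times n}$ with $\operatorname{val}A=\beta_n(\theta)>0$, and let $a,b$ be optimal probability vectors. Put $\mu(\{j\}):=b_j$ and $G_i:=\{j\mid A_{ij}=0\}$. Then
$$\beta=\min_j(a^TA)_j=\beta_n(\theta),\qquad\mu(G_i)=1-(Ab)_i>1-\theta .$$
In both cases the claim follows from Lemma 5.1(4).

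Finally, $f(\Omega)$ is infinite. Assign the cones and masses with indices $1,\dots,n$ to $n$ distinct points of $f(\Omega)$, and assign the cones with index $1$ to all other points of $Y$. This puts the problem in the form $W=f(\Omega)$. The lower boundedness assumed in [16] holds because $f$ is bounded and the cones are solid. □

Thus the coefficients in assertion 3 of Corollaries 4.6 and 4.7 are optimal in every finite dimension. In the remaining cases, $n=1$ or $\theta\le1/n$, the coefficient is $\varepsilon/r$. It is optimal already for a fixed cone: for $\lambda<\lambda'<\varepsilon/r$, take $f(t)=-\lambda'tk^0$ on $[0,R]$ with $r<R<\varepsilon/\lambda'$.

Taking $D$ large in Corollary 5.3(2) shows that the level $1/n$ in Theorem 4.8 cannot be raised, whatever radius and coefficient are prescribed. Since $\beta_n(\theta)\to\theta$, our constants for $n=\infty$ are the best that do not depend on the dimension.

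These bounds concern the worst family of cones. For a given family containing a common neighbourhood of $k^0$, we can also decide when no correction is needed.

**Theorem 5.4.** *Let (A1) hold with $B=C$ and $k^0\in\operatorname{int}\bigcap_\omega B(\omega)$. Put $U:=\bigcup_\omega\operatorname{int}B(\omega)$. The following are equivalent.*

(i) *$U$ is convex.*

(ii) *For every continuous $f$ on a complete metric space, all $\varepsilon,r>0$ and every weak $\varepsilon k^0$-minimizer $\bar x$, the assertions of Corollary 4.6 hold with $\kappa=0$.*

(iii) *There are $\varepsilon,r,\lambda>0$ with the following property. For every continuous piecewise affine $f$ on a compact interval and every $\varepsilon k^0$-minimizer $\bar x$, some $u$ with $|u-\bar x|\le r$ is a weak minimizer of $f_{\lambda,u}$.*

*Proof.* The set $U$ is open, invariant under multiplication by positive numbers, and does not contain $0$.

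(i)⇒(ii). The set $\operatorname{cl}U$ is a proper closed convex cone with interior $U$, and it contains every $B(\omega)$. Apply Corollary 4.6 to this single cone, for which $\Delta=0$.

(ii)⇒(iii). Take $\varepsilon=r=\lambda=1$.

(iii)⇒(i). If $U$ is not convex, there are $v,w\in U$ with $v+w\notin U$. After multiplying both by a large number, we may assume $v-\lambda k^0,\ w-\lambda k^0\in U$. On $\Omega:=[0,r+1]$, let $f(0)=0$, and let $f'$ equal $-v$ and $-w$ alternately on intervals of length $\tau$. Then
$$-f(t)=\tfrac t2(v+w)+s(t)(v-w),\qquad0\le s(t)\le\tau/2 .$$
For small $\tau$, all the vectors $\varepsilon k^0-s(t)(v-w)$ lie in $\operatorname{int}\bigcap_\omega B(\omega)$. If $-f(t)-\varepsilon k^0\in B(\omega)$ for some $t$ and $\omega$, addition gives $\frac t2(v+w)\in U$, which is impossible. So $0$ is an $\varepsilon k^0$-minimizer.

On the other hand, for $u\le r$ and small $h>0$, the vector $f(u)-f_{\lambda,u}(u+h)$ equals $h(v-\lambda k^0)$ or $h(w-\lambda k^0)$. It therefore belongs to $U$, which contradicts (iii). □

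## 6 Application to Necessary Conditions for Approximate Minimizers

Let $\Omega=X$ be a Banach space and let $f$ be Gâteaux differentiable, with derivative $df(x,h)$ at $x$ in the direction $h$. The following result replaces [16, Theorem 6.2], which was derived from [16, Theorem 4.11].

**Theorem 6.1.** *Let $\bar x$ be a weak $\varepsilon k^0$-minimizer of $f$ with respect to $C$.*

1. *Under the assumptions of Corollary 4.6, there is $x_\varepsilon$ with $\|x_\varepsilon-\bar x\|\le r$ such that*
$$df(x_\varepsilon,h)\notin-\big(\varepsilon/r+(1-1/n)\Delta\big)k^0-\operatorname{int}B(\omega)\qquad(\|h\|=1,\ \omega\in W).$$
2. *Under the assumptions of Theorem 4.8, there is $x_\varepsilon$ with $\|x_\varepsilon-\bar x\|\le r$ such that*
$$\mu\big(\{\omega\mid df(x_\varepsilon,h)\notin-(\varepsilon/r)k^0-\operatorname{int}B(\omega)\}\big)\ge1/n\qquad(\|h\|=1).$$

*Proof.* Let $x_\varepsilon$ and the coefficient $\lambda$ be given by assertion 3 of Corollary 4.6 or of Theorem 4.8, respectively. Fix $h$ with $\|h\|=1$ and put
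$$E_m:=\big\{\omega\ \big|\ \xi\big(m(f(x_\varepsilon+h/m)-f(x_\varepsilon)),\omega\big)>-\lambda\big\}.$$
In the first case $E_m=W$ for all $m$, and in the second case $\mu(E_m)\ge1/n$ for all $m$. Hence the set of indices lying in infinitely many $E_m$ is $W$ in the first case and has measure at least $1/n$ in the second. For each such $\omega$, continuity of $\xi(\cdot,\omega)$ gives $\xi(df(x_\varepsilon,h),\omega)\ge-\lambda$. The assertions follow from (1) and (2). □
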